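# Asymptotic Minimization of the Number of Small Stopping Sets of Long Shortened Hamming Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-rank parity-check matrix of the Hamming code of length $n=2^m-1$ has about $n^{2.322}/6$ stopping sets of size three, and Abdel-Ghaffar and Weber counted its stopping sets of all sizes. We ask which columns should be deleted, when the code is shortened, to leave the fewest stopping sets. For each fixed $l\ge3$, we show that there is an $R_0<1$ such that the following holds for lengths $n\ge2^{R_0m}$ as $m\to\infty$. Keeping the $n$ lightest columns minimizes the number of stopping sets of size $l$ up to a constant factor. It does so up to a factor $1+o(1)$ if these are all the columns up to some weight. In particular, the best shortening to any fixed fraction in $(0,1)$ of the length leaves $n^{2.259\ldots+o(1)}$ stopping sets of size three.

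## I. Introduction

Let $\mathbf H$ be a binary $m\times n$ parity-check matrix. A set of columns is a *stopping set* if the submatrix that they form has no row of weight one. We write $S_l(\mathbf H)$ for the number of stopping sets of size $l$. Iterative erasure decoding with $\mathbf H$ fails exactly when the erased positions include a non-empty stopping set [5].

Suppose first that the columns of $\mathbf H$ are all the non-zero vectors of length $m$, so that $\mathbf H$ defines the Hamming code. McEliece [13] stated that $S_3=(5^m-3^{m+1}+2^{m+1})/6$. Abdel-Ghaffar and Weber [1] determined every $S_l$ and deduced that, for fixed $l\ge3$,
$$S_l\sim (2^l-l)^m/l!. \tag{1}$$
Other work on Hamming codes has studied the removal of stopping sets by adding rows [10], [12], [16].

Here we delete columns instead. Let $S_l^{\min}(m,n)$ be the minimum of $S_l(\mathbf H)$ over all $m\times n$ matrices with distinct non-zero columns. These are all the $m$-row parity-check matrices of codes of length $n$ and distance at least three. The choice of columns matters. A random half of the columns has on average about $5^m/48$ stopping sets of size three, whereas we show that, for odd $m$,
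$$S_3^{\min}(m,2^{m-1}-1)\sim (4.17\ldots)\,m^{-3/2}\,(4.787\ldots)^m. \tag{2}$$

More generally, we prove that keeping the lightest columns is optimal up to a constant factor for fixed $l$ and $n\ge2^{R_0m}$, where $R_0=R_0(l)<1$. It is asymptotically optimal when these columns are all the non-zero vectors up to some weight. The value of $R_0$ given by our proof is very close to one. Light columns have long been preferred in shortened codes for a different reason, namely hardware cost [11].

The case $l=3$ is also a problem in extremal set theory. Three columns form a stopping set precisely when their sets of zero positions form a *sunflower*, i.e., have equal pairwise intersections. Naslund and Sawin [15] showed that a sunflower-free family of subsets of an $m$-set has at most $(1.889\ldots+o(1))^m$ members. Our result gives the asymptotic minimum *number* of sunflowers in a family whose size is that of a sufficiently large Hamming ball.

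The closest earlier counting result known to us is the same-set hitting theorem of Hązła, Holenstein, and Mossel [9]; see also [18]. It bounds from below the probability that several correlated random vectors lie in one dense set. When a constant fraction of the columns is kept, it can be used to obtain the exponent of $S_l^{\min}$, with a loss of a factor $e^{O(\sqrt m)}$ in the count. It does not identify a minimizer, and its bound is too weak to give the exponent when an exponentially small fraction is kept.

Section II counts the stopping sets formed by the lightest columns. Section III proves an inequality for random arrays with independent rows, and Section IV transfers it to arrays with given column weights. Section V combines these results to estimate $S_l^{\min}(m,n)$.

## II. Counting the Stopping Sets of the Lightest Columns

Throughout, $l\ge3$ is fixed and constants may depend on $l$. We write $|x|$ for the weight of $x$. Let $\Omega=\{0,1\}^m$, let $\Omega_k$ be the *layer* of vectors of weight $k$, and let $\mathcal B_w=\Omega_0\cup\dots\cup\Omega_w$. Let $\mathbf H_w$ be the matrix whose columns are the non-zero vectors in $\mathcal B_w$.

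Put $\mathcal F=\{v\in\{0,1\}^l:|v|\ne1\}$. A *stopping array* is an $m\times l$ matrix with all rows in $\mathcal F$. Its columns are denoted by $X_1,\dots,X_l$. For $\mathcal A\subseteq\Omega$, let $N(\mathcal A)$ be the number of stopping arrays with all columns in $\mathcal A$. If the columns of $\mathbf H$ are the non-zero elements of $\mathcal A$, then discarding the arrays with a zero or repeated column, as in [1], gives
$$0\le N(\mathcal A)-l!\,S_l(\mathbf H)\le l^2\,2^{(l-1)m}. \tag{3}$$

For $t>0$, define a probability distribution on $\mathcal F$ by
$$P_t(v)=t^{|v|}/Z(t),\qquad Z(t)=(1+t)^l-lt.$$
Each coordinate equals one with probability $p(t)=tZ'(t)/(lZ(t))$. This function increases strictly from $0$ to $1$, and we denote its inverse by $t(p)$. Put
$$p^*=p(1)=\frac{2^{l-1}-1}{2^l-l}\in\Big(\frac12,\frac23\Big),\qquad \gamma(p)=\log_2\frac{Z(t(p))}{t(p)^{lp}}.$$
Then $\gamma'(p)=-l\log_2t(p)$. Hence $\gamma$ increases on $(0,p^*]$ to the value $\log_2(2^l-l)$, which is the exponent in (1). By the arithmetic-geometric mean inequality, $Z(t)>\sum_{|v|\text{ even}}t^{|v|}\ge2^{l-1}t^{l/2}$, so
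$$\gamma(1/2)>l-1. \tag{4}$$

**Example 1.** For $l=3$, we have $Z(t)=1+3t^2+t^3$ and $p^*=3/5$. Thus almost all the stopping sets counted by McEliece consist of columns of weight close to $3m/5$. The number $t(1/2)=0.7548\ldots$ is the real root of $t^3+t^2=1$, and $2^{\gamma(1/2)}=4.787\ldots$.

We write $\Pr_t$ and $E_t$ for probability and expectation when the $m$ rows are independent with distribution $P_t$. Let $U(\mathbf k)$ be the number of stopping arrays with column weights $\mathbf k=(k_1,\dots,k_l)$, and let $U_w=U(w,\dots,w)$. For every $t$,
$$U(\mathbf k)=Z(t)^m\,t^{-(k_1+\dots+k_l)}\Pr\nolimits_t(|X_j|=k_j\text{ for all }j). \tag{5}$$

Let $J=[1/3,2/3]$ and let $\Sigma_t$ be the covariance matrix of $P_t$. Every unit vector is a difference of two elements of $\mathcal F$. The lattice local limit theorem [3, §22] therefore gives
$$\Pr\nolimits_t(|X_j|=k_j\text{ for all }j)=\frac{\exp(-\xi^{\mathsf T}\Sigma_t^{-1}\xi/2)+o(1)}{\sqrt{(2\pi m)^l\det\Sigma_t}}, \tag{6}$$
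where $\xi_j=(k_j-mp(t))/\sqrt m$. The error is uniform in $\mathbf k$. It is also uniform for $p(t)\in J$, because these distributions form a compact family with a common finite support. In particular, uniformly for $w/m\in J$,
$$U_w\sim\frac{2^{m\gamma(w/m)}}{\sqrt{(2\pi m)^l\det\Sigma_{t(w/m)}}}. \tag{7}$$

**Lemma 1.** *Let $w/m\to p\in(1/3,p^*)$ and $t=t(p)$. For fixed integers $i_1,\dots,i_l$,*
$$U(w+i_1,\dots,w+i_l)\sim t^{-(i_1+\dots+i_l)}U_w. \tag{8}$$
*This relation may be summed over all $i_1,\dots,i_l\le1$ with bounded convergent weights. In particular, $N(\mathcal B_w)\sim(1-t)^{-l}U_w$ and $N(\mathcal B_{w+1})\sim t^{-l}N(\mathcal B_w)$.*

**Proof.** Apply (5) and (6) with the parameter $t(w/m)$, which tends to $t<1$. This gives (8). For large $m$, it also bounds the left side of (8) by $2\,t(w/m)^{-(i_1+\dots+i_l)}U_w$ for all $i_1,\dots,i_l$. The remaining statements follow by dominated convergence. ∎

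## III. A Lower Bound for Arrays with Independent Rows

Let $\mu_p$ be the product measure under which each bit equals one with probability $p$. Consider a distribution $P$ on binary row vectors in which every coordinate has mean $p$. We say that $P$ *has exponent* $C$ if, for every $m$ and every $\mathcal A\subseteq\{0,1\}^m$, an array of $m$ independent rows drawn from $P$ has all its columns in $\mathcal A$ with probability at least $\mu_p(\mathcal A)^C$. This is a polynomial form of same-set hitting [9].

We build $P_t$ from two basic distributions. The uniform distribution $Q_2$ on $\{0,1\}^2$ has exponent $2$. The distribution $Q_3$ gives probability $1/9$ to $000$ and $2/9$ to each of $011,101,110,111$. The next lemma is a known consequence of the cap set theorem (compare [8]), and we include the usual averaging proof. The connection between cap sets and sunflowers is due to Alon, Shpilka, and Umans [2].

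**Lemma 2.** *$Q_3$ has exponent $14$.*

**Proof.** Let $(x,y,z)$ be a uniformly random solution of $x+y+z=0$ in $\mathbb F_3^m$. Replacing each non-zero entry by $1$ gives an array with independent rows drawn from $Q_3$. It therefore suffices to show that $x,y,z$ all lie in a given set $\mathcal D\subseteq\mathbb F_3^m$ of density $\beta>0$ with probability at least $\beta^{14}$.

Ellenberg and Gijswijt [6] proved that a subset of $\mathbb F_3^k$ containing no affine line has at most $c\,(2.756)^k$ elements, for an absolute constant $c\ge1$. Take the least $k$ with $\beta3^k\ge2c\,(2.756)^k$. Then $3^k=O(\beta^{-13})$.

Suppose that $k\le m$. A random $k$-dimensional affine subspace contains on average $\beta3^k$ points of $\mathcal D$. Removing one point from each line contained in $\mathcal D$ leaves no line, so the subspace contains on average at least $\beta3^k/2$ such lines. It has fewer than $9^k$ lines in all. Hence a random line lies in $\mathcal D$ with probability at least $\beta3^{-k}/2$. The same bound holds for a random constant triple. If $k>m$, the constant triples alone contribute $\beta3^{-m}\ge\beta3^{-k}$.

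In both cases the probability is at least $c'\beta^{14}$, with $c'>0$ absolute. Applying this to $\mathcal D^r$, taking $r$th roots, and letting $r\to\infty$ removes $c'$. ∎

Let $u\le v$ be vectors in $\{0,1\}^l$, and partition the support of $v-u$ into non-empty sets $D_1,\dots,D_d$, where $d\in\{2,3\}$. Let $v^i$ be obtained from $v$ by setting the coordinates in $D_i$ to zero. With $\delta_v$ denoting a point mass, we call
$$\Delta=\delta_{v^1}+\dots+\delta_{v^d}-\delta_u-(d-1)\delta_v$$
a *move of order $d$*. Adding a multiple of a move changes neither the total mass nor the coordinate means. The following argument uses a convex decomposition, a device also used in [9].

**Lemma 3.** *If $P$ has exponent $C$ and $P(u),P(v)\ge3\epsilon\ge0$, then $P+\epsilon\Delta$ is a distribution with exponent $14C$.*

**Proof.** Define $\iota:\{0,1\}^d\to\{0,1\}^l$ by $\iota(y)=u+\sum_iy_i1_{D_i}$. Let $Q_d^0$ be the distribution on the two constant vectors that has the same coordinate means as $Q_d$. The image of $Q_d-Q_d^0$ under $\iota$ is $\Delta/4$ if $d=2$ and $2\Delta/9$ if $d=3$. Put $\eta=4\epsilon$ or $\eta=9\epsilon/2$, respectively. Then
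$$P=\eta\,\iota(Q_d^0)+R,\qquad P+\epsilon\Delta=\eta\,\iota(Q_d)+R,$$
where the measure $R$ is nonnegative by hypothesis.

Generate each row by first choosing one of the two components. Condition on the set $I$ of rows that use the first component and on the values of all other rows. On $I$, the columns indexed by $D_i$ equal a common vector $Y_i$, and the remaining columns are fixed. The event that all columns lie in $\mathcal A$ therefore has the form $\{Y_i\in\mathcal A_i\text{ for all }i\}$, for certain possibly empty sets $\mathcal A_i\subseteq\{0,1\}^I$.

Under $P$ all the $Y_i$ coincide, so the conditional probability is the measure $a$ of $\bigcap_i\mathcal A_i$. Under $P+\epsilon\Delta$ it is at least $a^{14}$, since $Q_d$ has exponent $14$. Finally, $E[a^{14}]\ge(E[a])^{14}\ge\mu_p(\mathcal A)^{14C}$. ∎

**Lemma 4.** *There is a constant $C\ge l$ such that $P_t$ has exponent $C$ whenever $p(t)\in J$.*

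**Proof.** Let $p=p(t)$. The distribution $P^0=(1-p)\delta_{\mathbf0}+p\,\delta_{\mathbf1}$ has exponent $1$. We pass from $P^0$ to $P_t$ by a bounded number of applications of Lemma 3.

For $2\le b\le l-1$, let $\Delta_b$ be the average over all coordinate permutations of the following move. For $b=2$, it is a move of order $3$ with $u=\mathbf0$ and $|v|=3$. For $b\ge3$, it is a move of order $2$ with $|u|=b-1$ and $|v|=b+1$. All these moves are supported on $\mathcal F$.

The functions $1$, $|v|$, and $\psi_b(v)=\max\{|v|-b,0\}$, for $2\le b\le l-1$, form a basis of the symmetric functions on $\mathcal F$. The integral of $\psi_b$ against $\Delta_b$ is $-2$ for $b=2$ and $-1$ otherwise. All the other basis functions have integral zero against $\Delta_b$. Hence the difference of two symmetric distributions on $\mathcal F$ with equal means is $\sum_bc_b\Delta_b$, where $c_b$ is a fixed negative multiple of the integral of $\psi_b$ against that difference.

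We have $\psi_b(v)\le(l-b)|v|/l$, with equality at $\mathbf0$ and $\mathbf1$ and strict inequality when $|v|=b$. The coefficients $c_b$ of $P_t-P^0$ are therefore positive. By compactness, they are bounded away from zero for $p\in J$.

Now apply to $P^0$ every move of order $3$ with $u=\mathbf0$ and $v=\mathbf1$, each with the same small constant $\epsilon$. The result $P^1$ is symmetric. Its support is exactly $\mathcal F$, since the possible parts $D_i$ are the sets of sizes $1,\dots,l-2$. For small enough $\epsilon$, the coefficients of $P_t-P^1$ are still positive.

On the segment from $P^1$ to $P_t$, the probabilities of all elements of $\mathcal F$ are bounded away from zero, uniformly for $p\in J$. Cut this segment into $r$ equal pieces. Each piece is a positive combination of a fixed list of moves, with coefficients $O(1/r)$. For a sufficiently large constant $r$, Lemma 3 allows these moves to be made one after another. ∎

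From now on, $C$ is this constant and $q=l/C\le1$. The standard tensor power argument turns Lemma 4 into an inequality of reverse hypercontractive type (compare [14]). The absence of a constant factor will be essential.

**Theorem 1.** *Let $p=p(t)\in J$. For every $m$ and every $f:\Omega\to[0,\infty)$,*
$$E_t\prod_{j=1}^lf(X_j)\ge\big(E_{\mu_p}f^q\big)^{l/q}.$$

**Proof.** The function $f(x_1)\cdots f(x_r)$ on $\Omega^r$ takes at most $V=(r+1)^{2^m}$ values. Thus it has a value $a$, with level set $\mathcal A$, such that $a^q\mu_p(\mathcal A)\ge(Ef^q)^r/V$. By Lemma 4,
$$\Big(E_t\prod_jf(X_j)\Big)^r\ge a^l\mu_p(\mathcal A)^C=\big(a^q\mu_p(\mathcal A)\big)^C\ge\frac{(Ef^q)^{rC}}{V^C}.$$
Take $r$th roots and let $r\to\infty$. ∎

## IV. A Lower Bound for Arrays with Given Column Weights

By Lemma 1, almost all stopping arrays in $\mathcal B_w$ come from a bounded number of top layers when $p<p^*$. A layer has $\mu_p$-measure $O(m^{-1/2})$, so a direct application of Theorem 1 would lose a power of $m$. In this section we avoid that loss.

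We use the following facts about the Johnson scheme [4], [7]. The real functions on $\Omega_k$, with the uniform probability measure, decompose into orthogonal subspaces $V_d$, for $0\le d\le\min\{k,m-k\}$. The space $V_0$ consists of the constants, and $V_d$ contains $\chi_d(x)=\prod_{i=1}^d(x_{2i-1}-x_{2i})$. Every linear operator that commutes with coordinate permutations acts as a scalar on each $V_d$.

Call a random pair $(X,Y)$ in $\Omega_k^2$ *invariant* if its distribution is unchanged by simultaneous coordinate permutations. The operator $g\mapsto E[g(Y)\mid X]$ then has eigenvalues $\eta_d=E[\chi_d(Y)\mid X=x]$, where $x$ is any vector with $\chi_d(x)=1$. Writing $g_d$ for the component of $g$ in $V_d$, we have
$$E[g(X)g(Y)]=\sum_d\eta_d\|g_d\|^2. \tag{9}$$
An *$(a,b)$-shuffle* is the invariant pair obtained by choosing $X$ uniformly, selecting at random a set $I$ of positions holding $a$ ones and $b$ zeros of $X$, and permuting the entries in $I$ uniformly to get $Y$.

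**Lemma 5.** *Let $m/4\le k\le3m/4$ and $d\ge1$.*

*(a) An invariant pair with expected Hamming distance $D$ has $1-\eta_d\le8dD/m$.*

*(b) An $(a,b)$-shuffle with $a,b\ge s\ge1$ has $0\le\eta_d\le12m/(ds)$.*

**Proof.** Condition on $X=x$, where $\chi_d(x)=1$.

(a) By symmetry, each one of $x$ changes with probability $D/(2k)$, and each zero with probability $D/(2(m-k))$. Both are at most $2D/m$. Thus $\chi_d(Y)\ne1$ with probability at most $4dD/m$, and always $\chi_d(Y)\ge-1$.

(b) If $I$ contains one of the pairs $\{2i-1,2i\}$ with $i\le d$, then $\chi_d(Y)$ has conditional mean zero. Otherwise, $\chi_d(Y)$ is $1$ if the first $2d$ coordinates are unchanged and $0$ if they are not. Hence $\eta_d$ is nonnegative and at most the probability that $d$ specified ones of $x$ are unchanged.

Let $\rho$ be the number of ones that change. It is hypergeometric, with mean $\nu=ab/(a+b)\ge s/2$ and variance at most $\nu$. By Chebyshev's inequality, $\Pr(\rho<s/4)\le8/s$. Given $\rho$, the changed ones form a uniformly random subset of the ones of $x$. Therefore
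$$\eta_d\le E\big[(1-\rho/k)^d\big]\le\frac8s+e^{-ds/(4m)}\le\frac{12m}{ds}.\qquad∎$$

The next lemma is a version, for stopping arrays, of the invariance principle of Braverman, Khot, Lifshitz, and Minzer [19], and uses their idea of comparing the two distributions by a symmetric coupling. We prove it directly because we need a polynomially small error.

**Lemma 6.** *Fix $K$. Let $m$ be large, $p=w/m\in J$, $t=t(p)$, and $\mathcal A\subseteq\Omega$. There are functions $G_k:\Omega\to[0,1]$, for $|k-w|\le K$, with $E_{\mu_p}G_k=|\mathcal A\cap\Omega_k|/|\Omega_k|$ and the following property. If $|k_j-w|\le K$ for all $j$, then the fraction of stopping arrays with column weights $\mathbf k$ that have all columns in $\mathcal A$ is*
$$E_t\prod_{j=1}^lG_{k_j}(X_j)+O(m^{-1/9}).$$
*The implied constant depends only on $l$ and $K$.*

**Proof.** Put $s=\lceil m^{3/4}\rceil$. On each layer under consideration, let $T$ be the operator of the $(s,s)$-shuffle. By Lemma 5, its eigenvalues $\theta_d\in[0,1]$ satisfy
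$$1-\theta_d\le16ds/m,\qquad d\,\theta_d\le12m/s. \tag{10}$$
Let $f^{(k)}$ be the indicator of $\mathcal A$ on $\Omega_k$. Define $G_k(x)$ as the average of $Tf^{(k)}$ over the vectors of $\Omega_k$ nearest to $x$. If $x$ is drawn from $\mu_p$, a random nearest vector is uniform on $\Omega_k$. So $G_k$ has the stated mean.

Let $X$ be a uniformly random stopping array with column weights $\mathbf k$, and let $X'$ have independent rows drawn from $P_t$. Then $X$ is distributed as $X'$ conditioned on an event whose probability, by (6), is of order $m^{-l/2}$. The *type* of an array records how often each $v\in\mathcal F$ occurs as a row. By Hoeffding's inequality, with probability $1-O(1/m)$ the types of both arrays satisfy
$$\#\{\text{rows equal to }v\}=mP_t(v)+O(\sqrt{m\log m})\quad\text{for all }v\in\mathcal F. \tag{11}$$

We first replace $f^{(k_j)}$ by $Tf^{(k_j)}$ in $E\prod_jf^{(k_j)}(X_j)$, one column at a time. Fix $j$, and write $f=f^{(k_j)}$ and $e=f-Tf$. The other factors lie in $[0,1]$ and depend only on the other columns. By the Cauchy–Schwarz inequality, the square of the error is at most $E[e(X_j)e(\tilde X_j)]$, where $\tilde X_j$ is a conditionally independent copy of $X_j$ given the other columns.

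Let $I$ be the set of rows in which the other columns have total weight at least two. Outside $I$, these columns determine $X_j$. Inside $I$, the column $X_j$ is uniform subject to its weight. By symmetry of the rows, $(X_j,\tilde X_j)$ is therefore a mixture of $(a,b)$-shuffles. The all-one rows count towards $a$, and the rows whose only zero is in position $j$ count towards $b$. By (11), both $a$ and $b$ are at least a constant times $m$ with probability $1-O(1/m)$. Lemma 5(b) now gives $\eta_d=O(1/d)$ for this pair. By (9) and (10),
$$E[e(X_j)e(\tilde X_j)]=\sum_{d\ge1}\eta_d(1-\theta_d)^2\|f_d\|^2=O(s/m).$$
The total error in this step is $O(m^{-1/8})$.

Next we couple $X$ and $X'$. Draw their types independently, choose arrays of these types that agree in as many rows as possible, and apply the same uniformly random row permutation to both. By (11), the expected number of rows in which they differ is $O(\sqrt{m\log m})$. Independently for each $j$, let $Y_j$ be a random vector of $\Omega_{k_j}$ nearest to $X'_j$. Then
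$$E\prod_jTf^{(k_j)}(Y_j)=E\prod_jG_{k_j}(X'_j).$$
The pair $(X_j,Y_j)$ is invariant. Its distance is at most twice that between $X_j$ and $X'_j$, so its expected distance is $D=O(\sqrt{m\log m})$. Denote its eigenvalues by $\eta'_d$. By (9), (10), and Lemma 5(a),
$$E\big[(Tf(X_j)-Tf(Y_j))^2\big]=2\sum_{d\ge1}(1-\eta'_d)\theta_d^2\|f_d\|^2=O(D/s).$$
Replacing each $X_j$ by $Y_j$ thus causes an error $O(\sqrt{D/s})=O(m^{-1/9})$. ∎

**Lemma 7.** *Put $C'=C(10C+1)$. If $m$ is large, $k/m\in J$, and $\mathcal A\subseteq\Omega_k$ has density $\beta$ in $\Omega_k$, then $N(\mathcal A)\ge2^{-C}\beta^{C'}U_k$.*

**Proof.** We may assume that $\beta>0$. Suppose first that $\beta^C\ge m^{-1/10}$. Since $G_k^q\ge G_k$, Lemma 6 and Theorem 1 give
$$N(\mathcal A)/U_k\ge\beta^C-O(m^{-1/9})\ge\beta^C/2.$$
Otherwise $m<\beta^{-10C}$. Take $t=t(k/m)$ and recall that $\mu_{k/m}(\Omega_k)\ge1/(m+1)$. Lemma 4 gives
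$$N(\mathcal A)/U_k\ge\Pr\nolimits_t(X_1,\dots,X_l\in\mathcal A)\ge\Big(\frac{\beta}{2m}\Big)^C\ge2^{-C}\beta^{C'}.\qquad∎$$

## V. Minimizing the Number of Stopping Sets for Shortened Hamming Codes

We first specify the range of lengths. Fix $\bar p\in(1/2,p^*)$, and put $\tau=t(\bar p)<1$ and $\sigma=\tau^{l/C'}<1$. Using (4), choose $p_0=p_0(l)\in(1-\bar p,1/2)$ so close to $1/2$ that
$$\sigma\,\frac{1-p_0}{p_0}<1\qquad\text{and}\qquad\gamma(p_0)>l-1. \tag{12}$$

In the next two lemmas, $w/m\to p\in[p_0,p^*)$, $t=t(p)$, and $\lambda=(1-p)/p$. We have
$$\lambda<t^{-q}\le t^{-1}. \tag{13}$$
Indeed, $\lambda\le1$ if $p\ge1/2$, while $t^q\le\sigma$ if $p<1/2$. Put $r_i=\binom m{w+i}/\binom mw$, so that $r_i\to\lambda^i$ for fixed $i$.

The first lemma shows that a set with few stopping arrays has few vectors of weight far above $w$.

**Lemma 8.** *Let $\mathcal A=\mathcal A(m)$ satisfy $N(\mathcal A)=O(U_w)$, and let $\beta_i$ be its density in $\Omega_{w+i}$. Then*
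$$\lim_{K\to\infty}\limsup_{m\to\infty}\sum_{i>K}r_i\beta_i=0.$$

**Proof.** For $i\ge0$, we have $r_i\le((m-w)/w)^i$, and the base tends to $\lambda$. This settles the case $p>1/2$.

Let $p\le1/2$. Since $\bar p>1-p$, the layers of weight above $\bar pm$ make an exponentially small contribution. For $w\le w+i\le\bar pm$, formula (7) and the bound $\gamma'\ge-l\log_2\tau$ on $(0,\bar p]$ give $U_{w+i}\ge c\,\tau^{-li}U_w$, with a constant $c>0$. Lemma 7 then yields $\beta_i^{C'}=O(\tau^{li})$, that is, $\beta_i=O(\sigma^i)$ uniformly in $i$. The result follows because $\lambda\sigma<1$ by (12). ∎

The second lemma compares the cost of using a layer with the number of columns that it supplies. Define the increasing function
$$\phi(x)=\lambda\,\frac{\lambda^x-1}{\lambda-1},$$
with $\phi(x)=x$ if $\lambda=1$. On the open interval $\phi(\mathbb R)$, put $\Psi(y)=t^{-\phi^{-1}(y)}$. For $\lambda\ne1$,
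$$\Psi(y)^q=\Big(1+\frac{\lambda-1}{\lambda}\,y\Big)^{q\ln(1/t)/\ln\lambda}.$$
By (13), the exponent exceeds one if $\lambda>1$, and it is negative if $\lambda<1$. For $\lambda=1$, we have $\Psi(y)^q=t^{-qy}$. In every case $\Psi^q$ is increasing and convex, and hence so is $\Psi$.

**Lemma 9.** *Let $y_i\in[0,1]$ for $i\in\mathbb Z$, with $y_i=1$ for $i<-M$ and $y_i=0$ for $i>K$, where $K,M\ge0$. Put*
$$f=(1-t)\sum_it^{-i}y_i,\qquad g=\sum_{i\ge1}\lambda^iy_i-\sum_{i\le0}\lambda^i(1-y_i).$$
*Then $f\ge\Psi(g)$.*

**Proof.** Consider the step sequence with $y_i=1$ for $i\le j$ and $y_i=0$ for $i>j$. It has $f=t^{-j}$ and $g=\phi(j)$, so equality holds. Between two consecutive step sequences, $f$ and $g$ are affine in $y_{j+1}$, and the inequality follows from the convexity of $\Psi$.

By (13), the ratio $t^{-i}/\lambda^i$ increases strictly with $i$. If $y_i<1$ and $y_j>0$ for some $i<j$, we can therefore increase $y_i$ and decrease $y_j$ so that $g$ is unchanged and $f$ decreases. For given $g$, the minimum of $f$ is thus attained at one of the sequences already treated. ∎

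For $1\le n\le2^m-1$, define $w$ and $\alpha_m\in[0,1)$ by
$$n=\sum_{k=1}^w\binom mk+\alpha_m\binom m{w+1}, \tag{14}$$
with $\alpha_m=0$ if $w=m$. The $n$ lightest columns consist of those of $\mathbf H_w$ and a fraction $\alpha_m$ of the next layer. We can now prove the main result.

**Theorem 2.** *Fix $l\ge3$ and let $p_0<1/2$ be as in (12). Let $m\to\infty$, and let $n=n(m)$ be such that $w/m\to p\ge p_0$ and $\alpha_m\to\alpha$ in (14).*

*(a) Suppose that $p<p^*$. Put $t=t(p)$, $\lambda=(1-p)/p$, and $h=\log_\lambda(1+\alpha(\lambda-1))$, with $h=\alpha$ if $\lambda=1$. Then*
$$t^{-lh}-o(1)\le\frac{S_l^{\min}(m,n)}{S_l(\mathbf H_w)}\le\Big(1-\alpha+\frac\alpha t\Big)^l+o(1), \tag{15}$$
*and*
$$S_l(\mathbf H_w)\sim\frac{2^{m\gamma(w/m)}}{l!\,(1-t)^l\sqrt{(2\pi m)^l\det\Sigma_t}}. \tag{16}$$

*(b) If $p\ge p^*$, then $S_l^{\min}(m,n)\sim S_l(\mathbf H_w)$.*

*In particular, in both cases, $\mathbf H_w$ asymptotically minimizes $S_l$ among all matrices of its dimensions with distinct non-zero columns.*

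**Proof.** By (7) and (12), $N(\mathcal B_w)$ is exponentially larger than $2^{(l-1)m}$. The error in (3) is therefore negligible, and (16) follows from Lemma 1 and (7). For the lower bounds, it suffices to bound $N(\mathcal A)/N(\mathcal B_w)$ for arbitrary sets $\mathcal A\subseteq\Omega$ of size $n+1$.

*Upper bound in (a).* Add to $\mathbf H_w$ a uniformly random set of $\alpha_m\binom m{w+1}$ vectors of weight $w+1$. Any $j$ distinct vectors of that weight are all chosen with probability at most $\alpha_m^j$. By Lemma 1, the expectation of $l!\,S_l$ is at most
$$(1+o(1))\,U_w\Big(\frac1{1-t}+\frac\alpha t\Big)^l\sim N(\mathcal B_w)\Big(1-\alpha+\frac\alpha t\Big)^l.$$

*Lower bound in (a).* If the bound fails along a subsequence, then $N(\mathcal A)=O(U_w)$ along that subsequence. So we may assume that Lemma 8 applies. With $\beta_i$ as in that lemma, the condition $|\mathcal A|=n+1$ reads
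$$\sum_{i\ge1}r_i\beta_i-\sum_{i\le0}r_i(1-\beta_i)=\alpha_mr_1. \tag{17}$$
Let $\epsilon>0$ be small. Choose $K$ with $\limsup_m\sum_{i>K}r_i\beta_i<\epsilon$, and then choose $M$ with $l\,t^{M+1-(l-1)K}<\epsilon$.

Take the functions of Lemma 6, and set $y_i(x)=G_{w+i}(x)$ for $-M\le i\le K$. Set $y_i=1$ for $i<-M$ and $y_i=0$ for $i>K$. Let $f(x)$ and $g(x)$ be as in Lemma 9. In the expectations below, the rows are independent with distribution $P_{t(w/m)}$, so each column has distribution $\mu_{w/m}$.

We have $E\,y_i=\beta_i$ for $-M\le i\le K$. Omitting the terms with $i<-M$ can only increase the left side of (17). Hence
$$E\,g\ge\alpha\lambda-\epsilon-o(1). \tag{18}$$
Now count only the arrays whose column weights lie between $w-M$ and $w+K$. Since $(1-t)\sum_{i<-M}t^{-i}=t^{M+1}$, Lemmas 1 and 6 give
$$\frac{N(\mathcal A)}{N(\mathcal B_w)}\ge E\prod_j\big(f(X_j)-t^{M+1}\big)-o(1)\ge E\prod_jf(X_j)-\epsilon-o(1).$$
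The second inequality uses $t^{M+1}\le f\le t^{-K}$ and the choice of $M$. By Theorem 1, Lemma 9, and the convexity of $\Psi^q$,
$$E\prod_jf(X_j)\ge(Ef^q)^{l/q}\ge\big(E\,\Psi(g)^q\big)^{l/q}\ge\Psi(E\,g)^l.$$
Insert (18), let $m\to\infty$, and then let $\epsilon\to0$. Since $\phi(h)=\alpha\lambda$, the resulting lower bound is $\Psi(\alpha\lambda)^l=t^{-lh}$.

*Proof of (b).* Now put $t=t(\min\{w/m,p^*\})$ and $\omega=\min\{\sqrt m,1/(1-t)\}$, with $\omega=\sqrt m$ if $t=1$. Then $t\le1$, $t\to1$, and $\omega\to\infty$. By (5),
$$N(\mathcal B_w)=Z(t)^mt^{-lw}\,E_t\prod_jt^{\,w-|X_j|}\,1\{|X_j|\le w\}.$$
Restrict this expectation to column weights in $[mp(t)-\omega,mp(t)]$. There each factor is at least $1/4$ for large $m$. By (6), the expectation is at least a constant times $(\omega/\sqrt m)^l$.

The arrays with any one prescribed value of $|X_1|$ contribute $O(\omega^{l-1}m^{-l/2})$. If $\omega=\sqrt m$, this is the usual bound on a binomial probability. Otherwise it follows from (6) by summing $l-1$ geometric series. The arrays with $|X_1|<m/2$ make an exponentially small contribution, because $p(t)\to p^*>1/2$.

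Thus, in a uniformly random stopping array with columns in $\mathcal B_w$, we have $m/2\le|X_1|\le w-K$ with probability $1-o(1)$, for each fixed $K$. Given its weight, $X_1$ is uniform on its layer.

The complement of $\mathcal A$ has at most $\sum_{k>w}\binom mk=O\big(\binom mw\big)$ elements. For large $m$, each layer with $m/2\le k\le w-K$ has at least $\kappa^K\binom mw$ elements, where $\kappa>1$ does not depend on $K$. A union bound over the $l$ columns gives
$$N(\mathcal A)\ge\big(1-O(\kappa^{-K})-o(1)\big)N(\mathcal B_w).$$
Letting $K\to\infty$ proves the lower bound.

If $w<m$, the estimate for a single weight, applied to $w+1$, gives $N(\mathcal B_{w+1})\sim N(\mathcal B_w)$. This proves the upper bound, since $S_l^{\min}(m,n)\le S_l(\mathbf H_{w+1})$. The case $w=m$ is trivial. ∎

Following [17], call a set of columns a *dead-end set* if it contains a non-empty stopping set. The number of dead-end sets of size $l$, divided by $\binom nl$, is the probability that iterative decoding fails on $l$ random erasures. Let $H_2$ denote the binary entropy function.

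**Corollary 1.** *For each $l\ge3$, there are constants $R_0<1$ and $c$ such that the following holds for all large $m$ and $2^{R_0m}\le n\le2^m-1$. Any matrix formed by $n$ lightest non-zero columns is within a factor $c$ of the minimum over all $m\times n$ matrices with distinct non-zero columns, both for the number of stopping sets of size $l$ and for the number of dead-end sets of size $l$.*

**Proof.** Take $R_0<1$ larger than $H_2(p_0(k))$ for all $3\le k\le l$. Then $w/m\ge p_0(k)$ for large $m$. Every sequence of lengths has a subsequence on which $w/m$ and $\alpha_m$ converge. The matrix in question has at most $S_k(\mathbf H_{w+1})$ stopping sets of size $k$, where $\mathbf H_{m+1}=\mathbf H_m$. By Lemma 1 and by Theorem 2 and its proof, this is at most a constant times $S_k^{\min}(m,n)$.

For any matrix with distinct non-zero columns, the number of dead-end sets of size $l$ lies between $2^{-l}\sum_{k=3}^lS_k\binom{n-k}{l-k}$ and $\sum_{k=3}^lS_k\binom{n-k}{l-k}$. This gives the second statement. ∎

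**Corollary 2.** *Fix $l\ge3$ and let $m\to\infty$.*

*(a) If $n/2^m$ tends to a limit in $(0,1)$, then $S_l^{\min}(m,n)=n^{\gamma(1/2)+o(1)}$.*

*(b) If $2^{(\delta+o(1))m}$ columns are deleted, where $0<\delta<1$, then $S_l^{\min}(m,n)=n^{\gamma(\min\{p,p^*\})+o(1)}$, where $p>1/2$ satisfies $H_2(p)=\delta$. Thus the exponent in (1) can be lowered if and only if $\delta>H_2(p^*)$.*

**Proof.** Standard estimates for binomial tails give $w/m\to1/2$ in (a) and $w/m\to p$ in (b). Apply Theorem 2. When $p\ge p^*$, the exponent of $N(\mathcal B_w)$ is $\gamma(p^*)$, by (7) and the bound $N(\mathcal B_w)\le(2^l-l)^m$. ∎

Table I lists these exponents for small $l$.

**Table I. Exponents before and after optimal shortening**

| $l$ | Full length: $\log_2(2^l-l)$ | Fixed fraction: $\gamma(1/2)$ | $p^*$ | $H_2(p^*)$ |
|---|---|---|---|---|
| 3 | 2.322 | 2.259 | 3/5 | 0.971 |
| 4 | 3.585 | 3.502 | 7/12 | 0.980 |
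| 5 | 4.755 | 4.700 | 5/9 | 0.991 |

The lower bounds in Theorem 2 were proved for arbitrary subsets of $\Omega$. Taking $l=3$ and replacing each vector by its set of zero positions gives the following statement.

**Corollary 3.** *Let $m\to\infty$ and $p_0(3)\,m\le w\le m$. Among all families of $\sum_{k=0}^w\binom mk$ subsets of an $m$-set, the family of all subsets with at least $m-w$ elements has the fewest three-member sunflowers, up to a factor $1+o(1)$.*

**Example 2.** Let $l=3$ and $p=1/2$, so that $t^3+t^2=1$ and $Z(t)=2+2t^2$. The matrix $\Sigma_t$ has diagonal entries $1/4$ and off-diagonal entries $1/Z(t)-1/4$. For odd $m$ and $n=2^{m-1}-1$, we have $w=(m-1)/2$ and $\alpha_m=0$. Theorem 2 gives
$$S_3^{\min}(m,2^{m-1}-1)\sim\frac{t^{3/2}}{6(1-t)^3\sqrt{(2\pi m)^3\det\Sigma_t}}\left(\frac{2+2t^2}{t^{3/2}}\right)^m,$$
which is (2).

For other lengths with $p=1/2$, the ratio of the two bounds in (15) is $\big(t^\alpha(1-\alpha+\alpha/t)\big)^3$. Its maximum over $\alpha\in[0,1]$ is $1.030\ldots$. Hence, whenever a fixed fraction in $(0,1)$ of the columns is kept, Theorem 2 determines $S_3^{\min}$ asymptotically to within $3.1$ percent.

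Finally, two qualifications in these results are necessary. First, $\mathbf H_w$ need not be an exact minimizer. If $l=3$ and $2\le w<m/2$, the all-one vector forms no stopping set with two columns of $\mathbf H_w$, so substituting it for a column of weight two strictly decreases $S_3$. Second, some lower bound on the length is needed. By (1), for sufficiently small $R>0$, a random choice of $\lfloor2^{Rm}\rfloor$ columns has no stopping set of size $l$ with high probability, whereas the lightest columns contain such sets. We do not know the smallest admissible value of $R_0$.
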